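# The Exact High-Gain Exponent of Overdamped UAV Time Coordination over Digraphs Connected in an Integral Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the worst-case convergence rate of the linear time-coordination law for $n\ge3$ UAVs behaves at large gains. The network is a time-varying digraph with in-degrees at most $d$. Every time window of length $T$ contains a spanning tree whose edges are each active for at least $\delta$ time units, and the tree and its root may change. The gains $a,b$ are assumed to be overdamped, $b^2\ge4ad$, and we put $g=a/b$. If $\delta/T>(n-2)/(n-1)$, the worst-case rate grows linearly with $g$. Otherwise it is bounded over all overdamped gains. Strictly below the threshold it decays exponentially in $g$, and we find the exponent exactly. In the first-order limit with unrestricted degrees, the exponent is $g\sum_{k=1}^{n-1}\max\{k(T-\delta)-T,0\}$.

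## I. INTRODUCTION

Many missions of a UAV fleet succeed only if the vehicles keep a common schedule. In coordinated path following, each vehicle tracks a planned trajectory at a pace set by a virtual time, and a distributed controller brings the virtual times into agreement. Cichella et al. [2] analyzed such a controller for bidirectional networks. Kang, Kaminer, Cichella, and Hovakimyan [1] extended the analysis to digraphs that contain a $\delta$-spanning tree in every window of length $T$.

The rate certified in [1] has a curious feature. If $g$ is the ratio of the coupling gain to the damping gain, it decreases like $e^{-n(n-1)gT}$. A natural question is whether stronger coupling really harms coordination, and if so, on which networks and by how much.

Convergence under integral connectivity is well understood for first-order agents [3], [4], and explicit estimates continue to appear [5], [6]. For instance, [6, Proposition 3.6], specialized to linear coupling without delay on a fixed rooted graph of depth $\ell$, has exponent $\frac12(\ell^2+3\ell)(n-1)gT$. Such estimates bound the rate only from below. For undirected graphs, Chowdhury and Sukumar [7] observed that their rate estimate cannot be made large by raising the gain. Chitour, Mason, and Prandi [8] proved that persistently excited symmetric gradient flows have worst-case rate of order $1/g$ at large gain $g$. For planar systems with a persistently excited scalar input, Chitour and Sigalotti [9] showed that the duty ratio decides whether arbitrarily fast stabilization is possible. We know of no corresponding threshold or matching rate bounds for integrally connected digraphs.

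This paper makes three contributions, all for $n\ge3$ and overdamped gains.

1. Gain tuning can guarantee arbitrarily fast coordination if and only if $\delta/T>(n-2)/(n-1)$.
2. Below this threshold, the worst-case rate at large gain is $e^{-E}/T$ up to a power of $gT$, with $E$ explicit. The lower bound allows changing roots and needs no dwell time. The upper bound comes from one periodic network that does not depend on the gains.
3. The same exponent governs the worst-case steady error under bounded inputs.

Section II collects preliminaries, and Section III states the problem. Section IV proves the main result. Section V works out examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Graph Theory

All digraphs have node set $\mathcal V=\{0,\dots,n-1\}$ and no loops. We write $j\to i$, and set $\mathcal A_{ij}=1$, when $i$ receives information from $j$. Otherwise $\mathcal A_{ij}=0$. The set of such $j$ is $\mathcal N_i$, and $L$ is the Laplacian. A spanning tree is directed away from its root. An edge $j\to i$ *leaves* a set $S$ if $j\in S$ and $i\notin S$. For a time-varying digraph, a *$\delta$-spanning tree* of an interval is a spanning tree each of whose edges is present for a total time of at least $\delta$ in that interval. We write $z^+=\max\{z,0\}$.

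### B. Two Standard Tools

A linear system $\dot z=M(t)z+f(t)$ is *cooperative* if the off-diagonal entries of $M(t)$ are nonnegative. A *subsolution* is a piecewise absolutely continuous function with $\dot z\le Mz+f$ almost everywhere and only downward jumps. A solution that starts above a subsolution stays above it. The componentwise maximum of two subsolutions is a subsolution.

We also use the Bárány–Grinberg theorem [10]. Let $K_1,K_2,\dots$ be finite subsets of the unit ball of a norm on $\mathbb R^m$, each with $0$ in its convex hull. Then there are $z_k\in K_k$ with $\|z_1+\dots+z_k\|\le2m$ for all $k$.

## III. TIME-COORDINATED PATH-FOLLOWING FRAMEWORK

### A. Path Following and Virtual Time

The $i$th UAV tracks the point $p_{d,i}(\gamma_i(t))$ of its planned trajectory. The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$ for all $i,j$, where $\dot\gamma_d$ is the desired pace. The control law of [1] is

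$$
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)-a\sum_{j\in\mathcal N_i(t)}(\gamma_i-\gamma_j)+\bar\alpha_i,\tag{1}
$$

where $a,b>0$ and $\bar\alpha_i$ feeds back the path-following error. As in the analysis of [1], we study (1) on $[0,\infty)$ without saturation and treat $u_i=\bar\alpha_i-\ddot\gamma_d$ as an input.

### B. Networks and Gains

Fix $n\ge3$, $1\le d\le n-1$, and $0<\delta\le T$.

**Assumption 1.** The digraph $\mathcal D(t)$ is measurable in $t$, and $|\mathcal N_i(t)|\le d$.

**Assumption 2.** Every interval $[t,t+T]$, $t\ge0$, has a $\delta$-spanning tree.

**Assumption 3.** The gains are overdamped: $b^2\ge4ad$.

*Remark 1.* Networks satisfying Assumptions 1 and 2 are called *admissible*. For $d=n-1$ they are the networks of [1] with parameters $T,\delta$. The proof in [1] fixes $a/b$ and takes $b$ large, and Assumption 3 holds in that regime.

Put $g=a/b$, $\nu=b/2$, $x_i=\gamma_i-\gamma_d$, and $y_i=x_i+\dot x_i/\nu$. Then (1) becomes

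$$
\dot x_i=\nu(y_i-x_i),\qquad
\dot y_i=\nu(x_i-y_i)+2g\sum_{j\in\mathcal N_i(t)}(x_j-x_i)+\frac{u_i}{\nu}.\tag{2}
$$

Reductions of this kind are standard; see [11]. Assumption 3 says that $\nu\ge2gd$, so (2) is cooperative.

Let $\Delta(t)$ be the largest minus the smallest of the $2n$ numbers $x_i(t),y_i(t)$. It is equivalent to the norm of the coordination error in [1], with constants depending on $n$ and $b$. When $u=0$, constants solve (2), so $\Delta$ is nonincreasing.

*Worst-Case Rate Problem:* Determine the supremum $\lambda^*$ of the numbers $\lambda$ for which there is $K$ such that $\Delta(t)\le Ke^{-\lambda t}\Delta(0)$ for all admissible networks and all solutions with $u=0$.

## IV. WORST-CASE COORDINATION RATE: MAIN RESULT

Let $\theta=T-\delta$, the longest total outage of a tree edge within a window. For $0\le p\le d$, let

$$
r_p=\nu-\sqrt{\nu^2-ap},\qquad\text{so that}\quad r_p(b-r_p)=ap,\quad gp\le r_p\le2gp .
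$$

This is the rate at which a vehicle approaches $p$ neighbors that hold a common constant state. Define

$$
\sigma_p=\big((n-p)\theta-T\big)^+,\qquad E=\sum_{p=1}^{d}(r_p-r_{p-1})\,\sigma_p .\tag{3}
$$

The first lemma describes how positivity is retained and passed on.

**Lemma 1.** *Under Assumptions 1 and 3, let $(x,y)\ge0$ solve (2) with $u=0$. Put $m_i=\min\{x_i,y_i\}$, and let $0<h\le1/(8gd)$.*

*(i) If $m_i(t)\ge z$ for all $i\in S$, then $m_i(t+\tau)\ge\frac12ze^{-r_p\tau}$ for all $i\in S$ and $\tau\ge0$, where $p=\min\{d,n-|S|\}$.*

*(ii) $m_i(t+\tau)\ge\frac12g\tau\,y_i(t)$ for $0\le\tau\le2h$.*

*(iii) Suppose that the $l\ge1$ edges of a path from $j$ to $i$ are simultaneously present for a total time of at least $\tau$ in $[t,t+h]$. Then $m_i(t+h)\ge q^l m_j(t)$ and $m_j(t+h)\ge q\,m_j(t)$, where $q=(g\tau/n)^2/8$.*

*Proof.* Consider the cooperative system

$$
\dot\phi=\nu(\psi-\phi),\qquad\dot\psi=\nu(\phi-\psi)-2gp\,\phi,\tag{4}
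$$

and put $\omega=\nu-r_p\in[0,\nu]$. Its transition matrix over a time $\tau$ is

$$
e^{-\nu\tau}\begin{bmatrix}\cosh\omega\tau&(\nu/\omega)\sinh\omega\tau\\(\omega/\nu)\sinh\omega\tau&\cosh\omega\tau\end{bmatrix},
$$

understood as a limit when $\omega=0$. The diagonal entries are at least $\frac12e^{-r_p\tau}$.

For (i), give every node of $S$ the solution of (4) starting at $(z,z)$, and give the other nodes $0$. This is a subsolution of (2), since a node of $S$ has at most $p$ neighbors outside $S$.

Now take $p=d$ and $\tau\le2h$, so that $r_d\tau\le\frac12$ and $4g\tau\le1$. The function $(1-e^{-2\omega\tau})/\omega$ decreases in $\omega$, and $2\nu\ge4g$. Hence both entries of the second column are at least

$$
\tfrac12e^{-r_d\tau}(1-e^{-2\nu\tau})\ge g\tau/2 .
$$

Since $\dot y_i\ge\nu(x_i-y_i)-2gd\,x_i+2g\mathcal A_{ij}x_j$, comparison with (4) gives (ii).

For (iii), suppose first that the edge $j\to i$ is present for a time $\tau'$ in an interval $[t',t'']$ of length at most $h$. By (i), $m_j\ge m_j(t')/4$ on this interval, which also proves the last claim. Variation of constants gives

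$$
m_i(t'')\ge\frac{g^2m_j(t')}{4}\int_{t'}^{t''}\mathcal A_{ij}(\xi)(t''-\xi)\,d\xi\ge\frac{(g\tau')^2}{8}m_j(t').
$$

For a path, split $[t,t+h]$ into $l$ intervals, each containing a presence time of at least $\tau/n$. Apply this bound to the edges in order. ∎

The next lemma is combinatorial. Let $N>s\ge2$ be integers, and let $G_1,G_2,\dots$ be digraphs. A *window* is a set of $N$ consecutive indices. Suppose that each window is assigned a spanning tree, every edge of which is missing from at most $s$ of the window's digraphs.

For each *color* $c\in\{0,1\}$ and each $k$, let $Z_k^c\subset\mathcal V$ satisfy:

- (Z1) No edge of $G_k$ leaves $Z_k^c$.
- (Z2) Every node lies in $Z_k^0\cap Z_{k+1}^0$ or in $Z_k^1\cap Z_{k+1}^1$.

Write $R_k(S)$ for the set of nodes reachable from $S$ in $G_k$, including $S$. The *flood* of color $c$ started at $j$ is

$$
F_j^c(j)=Z_j^c,\qquad F_j^c(k)=Z_k^c\cup R_k\big(F_j^c(k-1)\big)\quad(k>j).
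$$

**Lemma 2.** *Some flood $F=F_j^c$ with $j\le(n+1)N$ satisfies*

$$
s|F(k)|\ge k-j+N\qquad\text{whenever }k>j\text{ and }F(k)\ne\mathcal V.\tag{5}
$$

*Remark 2.* The principle that one of two sets covering $\mathcal V$ must grow in a rooted graph is familiar from the consensus literature; see [12]. The new content of (5) is that a well-chosen flood gains one node per $s$ steps with a head start of a full window, even when the root changes.

*Proof.* Suppose that (5) fails for every flood started by $(n+1)N$. Only such floods are used below.

Floods increase with $k$, and no edge of $G_k$ leaves $F(k)$. Of two floods of the same color, the later is contained in the earlier. If they agree at one index, they agree afterwards.

Call $k\ge j+s$ *late* for $F$ if $F(k-s)=F(k)\ne\mathcal V$, and say that $F$ *stalls* if it has a late index. If $k$ is late, no edge leaves $F(k)$ in the $s+1$ digraphs $G_{k-s},\dots,G_k$. Every window containing these indices therefore has its root outside $F(k)$. Consequently, if $k$ is late for $F$ and $k'$ is late for $F'$, then

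$$
F(k)\cup F'(k')=\mathcal V\quad\Longrightarrow\quad|k-k'|\ge N-s.\tag{6}
$$

Put $\mu=\lceil N/s\rceil$ and $w=\mu s-N\in[0,s-1]$. If $\mu\ge n$, then $(n-1)s<N$, so some $G_j$ with $j\le N$ contains the whole tree of the first window. Then some $Z_j^c$ equals $\mathcal V$, and (5) holds. Hence $\mu\le n-1$.

Call $F=F_j^c$ *well started* if $|F(j+1)|\ge\mu$ and $|F(j+w+1)|\ge\mu+1$. Such a flood satisfies (5) at every index before its first late one. Indeed, for $j<k\le j+w$ we have $s\mu\ge k-j+N$. For larger $k$ with $F(k)\ne\mathcal V$,

$$
s|F(k)|\ge s\Big(\mu+1+\Big\lfloor\frac{k-j-w-1}{s}\Big\rfloor\Big)\ge k-j+N.
$$

Thus every well-started flood stalls. Equivalently, a flood that does not stall satisfies

$$
|F(j+1)|\le\mu,\quad\text{and equality implies }F(j+w+1)=F(j+1).\tag{7}
$$

*Step 1: Let $W$ be a window with last index $\beta\le nN$ and root $o$. Then some flood $F_j^c$ with $j\in W$ and $o\in Z_j^c$ has a late index $k$ with*

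$$
\beta<k\le\beta+(n-1)s-N+1.\tag{8}
$$

Any late index of such a flood exceeds $\beta$, because the flood contains $o$.

Choose a subtree rooted at $o$ with node set $S$ of size $\mu$. Let $I\subset W$ be the set of indices at which all its edges are present. Then $|I|\ge N-(\mu-1)s=s-w$. Consider the floods $F_j^c$ with $j\in I$ and $o\in Z_j^c$. By (Z1), each contains $S$ from the start.

If one of them is well started, let $k$ be its first late index. Inequality (5) at $k-1$ gives $k\le j+(n-1)s-N+1$, as required.

Otherwise each of them equals $S$ on $[j,j+w+1]$, so no edge leaves $S$ at these indices. Some tree edge leaves $S$, so at most $s$ such indices lie in $W$. Since $|I|\ge s-w$, consecutive elements $j<j'$ of $I$ must satisfy $j'\le j+w+1$.

For such $j,j'$, let $o\in Z_j^c$. Then $Z_{j'}^c\subset S$, so $Z_{j'}^{1-c}$ contains $\mathcal V\setminus S$. It therefore differs from $S$ and cannot contain $o$. Hence $o\in Z_{j'}^c=S$, and $F_j^c$ agrees with $F_{j'}^c$ from $j'$ on. By induction, the flood started at $\min I$ equals $S$ up to the index

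$$
k=\max I+w+1\ge\min I+s.
$$

This index is late, and (8) holds because $w\le(n-1)s-N$.

*Step 2: Each color has a stalling flood started by $nN$, and*

$$
ns\ge2N-1.\tag{9}
$$

Set $\beta_0=N$. Apply Step 1 to the window ending at $\beta_i$ to obtain a flood $F_i$ with start $j_i$, color $c_i$, and late index $\beta_{i+1}$. Stop as soon as $j_{i+1}\ge j_i$, which must happen because the starts are positive integers. Until then $j_i\le N$ and $\beta_i<2N$. Thus $\beta_{i+1}\le nN$ by (8), and Step 1 applies each time.

We now have $j_i\le j_{i+1}\le\beta_{i+1}$. The root of the window ending at $\beta_{i+1}$ lies outside $F_i(\beta_{i+1})$, and this set contains $Z^{c_i}_{j_{i+1}}$. Hence $c_{i+1}\ne c_i$, and $F_i(\beta_{i+1})\cup F_{i+1}(\beta_{i+2})=\mathcal V$. By (6) and (8),

$$
N-s\le\beta_{i+2}-\beta_{i+1}\le(n-1)s-N+1,
$$

which is (9).

*Step 3: For $j\le nN$, the floods $A=F_j^0$ and $B=F_j^1$ do not both stall.*

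Let $f\ge j$ be the first index at which $Z_f^0$ and $Z_f^1$ intersect. By (Z2), both sets are constant on $[j,f-1]$ and can only grow at $f$. Hence $F_j^c(k)=Z_k^c$ on $[j,f]$, and the floods started at $f$ are restrictions of $A$ and $B$. The index $f$ exists and $\ell=f-j\le s$, since otherwise $j+s$ would be late for both floods, contrary to (6).

Put $\pi_A=s|A(j)|$ if $A(f)=A(j)$, and $\pi_A=s|A(j)|+s-\ell$ otherwise. Define $\pi_B$ likewise. If $\ell=0$, the initial sets overlap. If $\ell>0$, one of the floods grows at $f$. In both cases

$$
\pi_A+\pi_B\ge(n+1)s-\ell.
$$

Each value of $A$ other than $\mathcal V$ accounts for at most $s$ indices that are not late. The first value accounts for only $\ell$ of them if $A(f)\ne A(j)$. So for $k\ge f$ with $A(k)\ne\mathcal V$,

$$
\#\{\text{indices in }[j,k]\text{ not late for }A\}\le s(|A(k)|+1)-\pi_A.\tag{10}
$$

Since $F_f^0$ violates (5), some such $k$ has $k-j+1\ge s|A(k)|-N+2+\ell$. By (10), the number of late indices of $A$ is at least

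$$
\pi_A-s-N+2+\ell\ \ge\ P_A:=ns-\pi_B-N+2.
$$

Similarly, $B$ has at least $P_B:=ns-\pi_A-N+2$ late indices.

Suppose that both floods stall. Let $k_A$ be the $\max\{1,P_A\}$-th late index of $A$, and define $k_B$ likewise. By symmetry and (6), we may assume $k_B\ge k_A+N-s$. The following disjoint sets of indices in $[j,k_B]$ are not late for $B$:

- the first $s$ indices;
- the late indices of $A$ up to $k_A$, by (6);
- the $N-s-1$ indices following $k_A$, by (6).

Together they have at least $P_A+N-1=ns-\pi_B+1$ elements. This contradicts (10) for $B$, because $|B(k_B)|\le n-1$.

*Step 4: For $j<nN$, if $F_j^c$ does not stall, then neither does $F_{j+1}^c$.*

Take $c=0$, and write $A=F_j^0$, $A'=F_{j+1}^0$, $B'=F_{j+1}^1$. Suppose that $A'$ stalls. Then $A'(j+1)$ is a proper subset of $A(j+1)$, and $B'$ does not stall by Step 3. By (7),

$$
|Z_{j+1}^0|\le|A(j+1)|-1\le\mu-1,\qquad|Z_{j+1}^1|\le\mu,
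$$

so $n\le2\mu-1$. On the other hand, (9) reads $(2\mu-n)s\le2w+1$, and $2w+1<2s$. Therefore $n=2\mu-1$ and $s\le2w+1$. The displayed inequalities are then equalities, and $Z_{j+1}^0$, $Z_{j+1}^1$ are disjoint.

Let $f>j+1$ be the first index at which the two colors intersect. As in Step 3, $F_f^1$ is a restriction of $B'$, so it does not stall. By (7), $B'$ is constant on $[j+1,f+w+1]$. Since $B'$ does not stall, $f+w-j\le s-1\le2w$. Thus $f\le j+w$.

Because $B'$ does not grow at $f$, the flood $A'$ does, and $|A'(f)|\ge\mu$. But $A'(f)\subset A(f)$, and $|A(f)|=\mu$ by (7). So $A'$ and $A$ agree from $f$ on. Fewer than $s$ indices of $A'$ precede $f$, so every late index of $A'$ is late for $A$. This is a contradiction.

Finally, Step 3 gives a color whose flood started at $1$ does not stall. By Step 4, no flood of that color started by $nN$ stalls. This contradicts Step 2. ∎

We can now state the main result.

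**Theorem 1.** *For each $n\ge3$ there is a constant $C_n$, depending only on $n$, such that the following hold under Assumptions 1–3.*

*(a) If $\delta/T\le(n-2)/(n-1)$ and $g\delta\ge C_n$, then*

$$
C_n^{-1}(gT)^{-2n}e^{-E}\le T\lambda^*\le C_n(gT)^{2n}e^{-E}.\tag{11}
$$

*(b) If $\delta/T>(n-2)/(n-1)$ and $gT\ge1$, then*

$$
C_n^{-1}\rho^{2n-1}g\le\lambda^*\le2g,\qquad\rho=1-(n-1)\theta/T>0.
$$

*(c) If $\delta/T\le(n-2)/(n-1)$, then $\lambda^*\le C_n/T$ for all overdamped gains.*

*Proof.* We enlarge $C_n$ as needed. For $gT\ge1$, put $N=\lceil8dgT\rceil$ and $h=T/N$. Then $1/(9d)\le gh\le1/(8d)$.

**Lower bound in (a).** We first replace the network by a sequence of digraphs. Let $t_k=(k+1)h$ and $J_k=[t_k,t_{k+1}]$. Call a digraph *frequent* in $J_k$ if $\mathcal D(t)$ equals it there for a time of at least

$$
\tau=2^{-n(n-1)}h/N.
$$

The other digraphs occupy a time of at most $h/N$. Let $\bar{\mathcal A}_k$ be the average adjacency matrix over the part of $J_k$ occupied by frequent digraphs. Entrywise,

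$$
\bar{\mathcal A}_k\ge\frac1h\int_{J_k}\mathcal A(t)\,dt-\frac1N.
$$

Apply the Bárány–Grinberg theorem, with the maximum norm, to the sets $\{\mathcal A(G)-\bar{\mathcal A}_k:G\text{ frequent in }J_k\}$, $k\ge1$. It selects frequent digraphs $G_k$. Over any $N$ consecutive intervals, each edge of the $\delta$-spanning tree lies in at least $\delta/h-1-4n(n-1)$ of them. So the hypothesis of Lemma 2 on windows holds with

$$
s=\lfloor\theta/h\rfloor+4n^2,
$$

and $s<N$ once $g\delta\ge n^2$.

Take a solution with $\Delta(0)>0$, and normalize it so that its smallest and largest initial components are $0$ and $1$. Then $z^1=(x,y)$ and $z^0=(1-x,1-y)$ are nonnegative solutions. Say that a node has color $c$ at time $t$ if its $y$-component in $z^c$ is at least $\frac12$.

The *seeds* of color $c$ at index $k$ are the nodes having that color at $t_{k-2}$ or at $t_{k-1}$. Let $Z_k^c$ be the set reachable from them in $G_k$. Then (Z1) holds, and the colors at $t_{k-1}$ give (Z2).

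Let $F=F_j^c$ be the flood given by Lemma 2, and compute $m_i$ for the solution $z^c$. By Lemma 1(ii), a seed at index $k$ has $m_i(t_k)\ge gh/4$. Put $F(j-1)=\emptyset$ and

$$
\eta_k=\min\Big\{\frac{gh}4,\ \min_{i\in F(k)}m_i(t_{k+1})\Big\},\qquad p_k=\min\{d,n-|F(k)|\}.
$$

Suppose that $F$ gains $l\ge1$ nodes at index $k$. Every node of $F(k)$ is reached in $G_k$ from a seed or from $F(k-1)$ by a path of at most $l$ edges. Lemma 1(i) and (iii) give $\eta_k\ge q^l\eta_{k-1}$, where $q=(g\tau/n)^2/8$.

Over a maximal stretch of indices without growth, Lemma 1(i) shows that $\eta$ is multiplied by at least $\frac12\exp(-h\sum r_{p_k})$, the sum being over the stretch. There are at most $n$ such stretches before $F=\mathcal V$. At the first index $k^*$ with $F(k^*)=\mathcal V$, we therefore have

$$
\eta_{k^*}\ge\frac{gh}4\Big(\frac q2\Big)^n\exp\Big(-h\sum_{k\ge j}r_{p_k}\Big).
$$

By (5), for $1\le p\le d$ the number of indices $k\ge j$ with $p_k\ge p$ is at most

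$$
1+\big((n-p)s-N\big)^+\le\sigma_p/h+4n^3+1.
$$

Multiply by $h(r_p-r_{p-1})$ and sum over $p$. Since $hr_d\le\frac14$, this gives $h\sum_kr_{p_k}\le E+n^3+1$. Also, $q$ is at least $(gT)^{-2}$ times a positive constant depending on $n$. Hence

$$
\eta_{k^*}\ge\eta:=C_n^{-1}(gT)^{-2n}e^{-E}.
$$

Inequality (5) also gives $k^*\le j+ns$, so $t_{k^*+1}\le H:=(2n+2)T$. At that time all components of $z^c$ lie in $[\eta,1]$. Thus $\Delta(H)\le(1-\eta)\Delta(0)$. Admissibility is preserved by time shifts, so

$$
\Delta(t)\le2e^{-\underline\lambda(t-t')}\Delta(t')\quad(t\ge t'),\qquad\underline\lambda=\eta/H.\tag{12}
$$

**Upper bound in (a).** We construct a $T$-periodic *relay network*. Information travels along the path $0\to1\to\dots\to n-1$, and each relay is pulled back by nodes farther down the path.

For $1\le k\le n-1$, let $\varphi_k(t)$ be the number in $[k\theta-T,k\theta)$ that is congruent to $t$ modulo $T$. The edge $k-1\to k$ is present exactly when $\varphi_k<(k-1)\theta$. This happens for a time $\delta$ per period, so Assumption 2 holds. For $k\ge2$, we have $\varphi_{k-1}=\varphi_k$ whenever this edge is present.

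Define the nonincreasing function

$$
p(\varphi)=\max\big(\{1\}\cup\{p\le d:\varphi<(n-p)\theta-T\}\big).
$$

Each node $1\le k\le n-2$ has exactly $p(\varphi_k)$ neighbors. One is $k-1$ if the path edge is present, and the rest are taken in order from the list $n-1,n-2,\dots$. There are no other edges.

If a node $i\le n-2$ is taken from this list, then $p(\varphi_k)\ge n-i\ge2$. Hence $\varphi_k<i\theta-T\le\varphi_i$, which gives

$$
i>k,\qquad\varphi_i\ge\varphi_k+T.\tag{13}
$$

In particular, the listed neighbors differ from $k$ and $k-1$, and the network is admissible.

Put $\varepsilon=1/(gT)$, $\chi(\varphi)=(1-\varepsilon)r_{p(\varphi)}$, and $\Phi(\varphi)=\exp(-\int_0^\varphi\chi)$. For $gT\ge C_n$,

$$
\Phi(\varphi+T)\le e^{1-gT}\Phi(\varphi)\le\varepsilon^{2n}\Phi(\varphi).\tag{14}
$$

Set $X_0=Y_0=1$ and $X_{n-1}=Y_{n-1}=0$. For $1\le k\le n-2$, set

$$
X_k=\varepsilon^{-2k}\Phi(\varphi_k),\qquad Y_k=\big(1-\chi(\varphi_k)/\nu\big)X_k\in[\varepsilon X_k,X_k].
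$$

These functions jump only upward, because $\chi$ is nonincreasing and (14) applies when $\varphi_k$ resets.

Every neighbor $i$ of a node $1\le k\le n-2$ satisfies $X_i\le\varepsilon^2X_k$. For $i=k-1\ge1$ this is an equality. For $i=0$ it follows from $\varphi_1<0$. For the listed neighbors it follows from (13), (14), and $X_{n-1}=0$.

Since $r_p\le b-r_p$, we also have $\chi(b-\chi)\le(1-\varepsilon^2)a\,p(\varphi)$. Between jumps, therefore, $\dot X_k=\nu(Y_k-X_k)$ and

$$
\dot Y_k-\nu(X_k-Y_k)=-\frac{\chi(b-\chi)}\nu X_k\ge-2g(1-\varepsilon^2)p(\varphi_k)X_k\ge2g\sum_{i\in\mathcal N_k}(X_i-X_k).
$$

It remains to consider node $n-1$. Its only edge is present when $\varphi_{n-2}=\varphi_{n-1}\ge\sigma_1$. By (3), $\int_0^{\sigma_1}r_{p(\varphi)}d\varphi=E$, and $\varepsilon E\le2n^2$. At those times,

$$
2gX_{n-2}\le\bar\lambda:=2g\,(gT)^{2n-4}e^{2n^2}e^{-E}.
$$

We have shown that $(1-X,1-Y)$ is a subsolution of (2) for the input $u_{n-1}=\nu\bar\lambda$, with all other inputs zero. So is $0$, and hence so is

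$$
v=\big((1-X)^+,(1-Y)^+\big).
$$

The components of $v$ lie in $[0,1]$, equal $0$ at node $0$, and equal $1$ at node $n-1$. It follows that $e^{-\bar\lambda t}v$ is a subsolution for $u=0$.

Start (2) with $x_0=y_0=0$ and all other components equal to $1$. Then

$$
x_0(t)=0,\qquad x_{n-1}(t)\ge e^{-\bar\lambda t}.\tag{15}
$$

Thus $\lambda^*\le\bar\lambda$, which completes (11).

**Part (b).** In $[h,T+h]$, all edges of the $\delta$-spanning tree are simultaneously present for a time of at least $\rho T$. Divide this interval into $N$ slots of length $h$. At least $\rho N/2$ slots contain a presence time of at least $\rho h/2$. Among them we can choose at least $\rho N/4$ that are pairwise nonadjacent.

For a chosen slot $[t,t+h]$, normalize the solution at $t-h$ and take the color of the root at that time. Lemma 1(ii) and (iii) give

$$
\Delta(t+h)\le(1-C_n^{-1}\rho^{2n-2})\,\Delta(t-h).
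$$

Multiplying these bounds yields $\Delta(T+h)\le\exp(-C_n^{-1}\rho^{2n-1}gT)\Delta(0)$. Iteration proves the lower bound.

On the constant path, node $1$ has a mode $e^{-r_1t}$. Hence $\lambda^*\le r_1\le2g$, and this holds for every $\delta$ and all overdamped gains.

**Part (c).** Since $\lambda^*\le2g$, it suffices to treat large $gT$. Divide each period $T$ into $n-1$ equal phases, labeled $k=n-1,\dots,1$ in time order. In phase $k$, use the path without the edge $k-1\to k$, and add $k+1\to k$ if $k\le n-2$. This network is admissible.

In phase $k$, the sets $\{0,\dots,k-1\}$ and $\{k,\dots,n-1\}$ are decoupled, and each carries a constant spanning tree. By the argument for (b), the range of the states in each set contracts by a factor that tends to $0$ as $gT\to\infty$, uniformly in $b$. The first set conserves $x_0+y_0$. The second conserves $x_k+y_k+x_{k+1}+y_{k+1}$, or $x_{n-1}+y_{n-1}$ when $k=n-1$.

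The period map on the invariant subspace $x_0=y_0=0$ therefore converges, uniformly in $b$. Its limit multiplies the all-ones vector of this subspace by $2^{-(n-2)}$, since every phase after the first halves the downstream value. For large $gT$, the spectral radius is thus at least $2^{-(n-1)}$. As $\Delta$ is a norm on the subspace, $T\lambda^*\le(n-1)\ln2$. ∎

**Corollary 1.** *Let $\lambda_1^*(g)$ be the worst-case decay rate of $\max_ix_i-\min_ix_i$ for $\dot x=-gL(t)x$ over admissible networks. Then*

$$
\lim_{g\to\infty}-\frac1g\ln\big(T\lambda_1^*(g)\big)=\sum_{k=n-d}^{n-1}\big(k(T-\delta)-T\big)^+.\tag{16}
$$

*Proof.* Fix $g$, take $u=0$ and $\dot x(0)=0$, and let $b\to\infty$. From $\ddot x+b\dot x=-aLx$ we get $\|\dot x\|_\infty\le gd\,\Delta(0)$. Hence $\zeta=x+\dot x/b$ satisfies $\dot\zeta=-gL\zeta+O(1/b)$, and $x$ converges on bounded intervals to the first-order solution. Also $r_p\to gp$.

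The constants above do not depend on $b$. So (12) with $t'=0$, (15), and the contraction estimate of part (b) pass to the limit. Together with the bound $\lambda_1^*\le g$ from the constant path, they give (16). ∎

**Corollary 2.** *Let $\kappa^*$ be the supremum of $\limsup_{t\to\infty}\max_{i,j}|\gamma_i-\gamma_j|$ over admissible networks and inputs with $|u_i(t)|\le1$. Under the hypotheses of Theorem 1(a),*

$$
C_n^{-1}(gT)^{-2n}e^{E}\le b\kappa^*/T\le C_n(gT)^{2n}e^{E}.
$$

*A constant input on a single vehicle suffices for the lower bound.*

*Proof.* The forcing vector in (2) has range at most $4/b$. Variation of constants and (12) give $\kappa^*\le8/(b\underline\lambda)$.

On the relay network, $v/(\nu\bar\lambda)$ is a subsolution for $u_{n-1}=1$. The solution with the same initial value has $x_{n-1}-x_0\ge2/(b\bar\lambda)$ at all times. By (12), the limit superior does not depend on the initial value. ∎

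*Remark 3.* Since $E=\int_0^{\sigma_1}r_{p(\varphi)}d\varphi$, we have $g\sum_p\sigma_p\le E\le2g\sum_p\sigma_p$. Thus $E>0$ exactly when $\delta/T<(n-2)/(n-1)$. For $d=n-1$, the limit (16) is at most $\frac12(n-1)(n-2)(T-\delta)$. The corresponding coefficient in [1, Lemma 1] is $n(n-1)T$ for every $\delta$.

## V. ILLUSTRATIVE EXAMPLES

The values in this section come from closed-form expressions.

Consider the relay network for $n=3$, $d=1$, and $\delta=T/3$. It cycles through the edge sets $\{0\to1\}$, $\{2\to1\}$, and $\{1\to2,\,2\to1\}$, each for a time $T/3$. Take the first-order dynamics with $x_0=0$, and put $z=e^{-gT/3}$. The period map of $(x_1,x_2)$ is

$$
\frac12\begin{bmatrix}1+z^2&1-z^2\\1-z^2&1+z^2\end{bmatrix}\begin{bmatrix}z&1-z\\0&1\end{bmatrix}\begin{bmatrix}z&0\\0&1\end{bmatrix}.
$$

Its trace is $1+\frac12(-z+z^2+z^3+z^4)$ and its determinant is $z^4$. The resulting convergence rate $\lambda$ is as follows.

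| $gT$ | 0.3 | 1 | 3 | 6 | 15 | 30 |
|---|---|---|---|---|---|---|
| $T\lambda$ | 0.025 | 0.071 | 0.108 | 0.059 | $3.4\times10^{-3}$ | $2.3\times10^{-5}$ |

Raising $gT$ from $3$ to $30$ slows convergence by a factor of more than $4000$. Asymptotically $T\lambda\sim\frac12e^{-gT/3}$. By (16), no admissible network has a larger exponent.

Next, take the network parameters used in the simulation of [1]: $n=5$, $T=0.09$ s, and $\delta=0.03$ s. With unrestricted degrees, (16) equals $0.03+0.09+0.15=0.27$ s, whereas the coefficient in [1, Lemma 1] is $1.8$ s. Overdamped gains can guarantee an arbitrarily high rate exactly when $\delta$ is raised above $0.0675$ s. The gains simulated in [1] have $gT\approx0.07$, far below the range covered by (11).

## VI. CONCLUSION

For $n\ge3$ and overdamped gains, the duty ratio $(n-2)/(n-1)$ separates two behaviors of the time-coordination law on integrally connected digraphs. Above it, the worst-case rate grows linearly with the gain ratio. Below it, that rate decays exponentially, with the exponent (3). The exponential loss in earlier estimates is therefore real, but only below the threshold and with a smaller exponent. The constants and powers of $gT$ in (11) have not been optimized. Underdamped gains, and the closed loop with the path-following dynamics, remain to be studied.
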